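\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cB}{\mathcal B}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\ii}{\mathrm i}

\title{\bf Curved Waves on a Grid: A Curse of Dimensionality for Separable and for Stationary Gaussian Process Priors, and Its Removal by Varying Anisotropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We quantify what Gaussian process regression loses by assuming a separable or a stationary covariance when the regression function is a curved wave $\phi(u(t))$, $t\in[0,1]^Q$, $Q\ge2$. Here $\phi$ is a Mat\'ern sample path of smoothness $\beta$, and $u$ is smooth, with a point at which its first partial derivatives and the Gaussian curvature of its level surface are nonzero. The data lie on a regular grid of $n$ sites, the noise is Gaussian with known variance, and priors have mean zero. For almost every $\phi$, no mixture of separable or stationary Gaussian process priors contracts faster than $n^{-\beta/(2\beta+Q)}$, up to logarithms. The marginal kernels, the spectral measures and the hyperprior are unrestricted. If $\beta>(Q-1)/4$, independent stationary models on nearly cubical blocks replace $Q$ by exactly $(Q+1)/2$. In contrast, the convolution-based model with a spherically parametrized varying anisotropy matrix attains the one-dimensional rate $n^{-\beta/(2\beta+1)+o(1)}$. It does so under an explicit B-spline hyperprior that depends on $n$ but not on $\phi$, $u$ or $\beta$, and also by penalized empirical Bayes. The lower bounds rest on a general inequality: a hierarchical Gaussian process posterior cannot improve by more than a constant factor on the error of the best fixed covariance in its family.
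\end{abstract}

\noindent{\it Keywords:} Covariance separability; Gaussian process; Nonstationarity; Posterior contraction; Varying anisotropy

\section{Introduction}

Suppose that a function-valued process on $[0,1]^Q$ is observed with noise and reconstructed by Gaussian process regression. The reconstruction is determined by a covariance function $k(t,t')$. Since $k$ has $2Q$ arguments, it is usually taken to be separable, or stationary, or stationary within subregions.

Konzen, Shi and Wang (2019) argue for giving up separability and stationarity together. They use the convolution-based covariance of Higdon, Swall and Kern (1999) and Paciorek and Schervish (2006), write its varying anisotropy matrix in the spherical coordinates of Pinheiro and Bates (1996), and model these coordinates by B-splines. They call the result NSGP. They also remark that separable models stay in use partly because the loss from using them is not understood. Their comparisons are numerical, beginning with a surface that is a random function of $t_1+t_2$. Earlier objections to separability concern structural properties of the prior (Stein, 2005; Rougier, 2017). This leaves open whether a separable model with sufficiently flexible marginal kernels, or a stationary model with a sufficiently flexible spectrum, would predict equally well once fitted to the data.

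Known lower bounds do not settle this question. Castillo (2008), Giordano, Ray and Schmidt-Hieber (2022) and Agapiou and Wang (2024) treat a fixed Gaussian prior, and Suzuki and Nitanda (2021) treat linear estimators. Such obstructions can disappear when the covariance is learned. For example, a hyperprior on linear projections adapts to functions of a few linear combinations of the inputs (Tokdar, 2011). Lower bounds for learned covariances are available for particular families with few hyperparameters (Bhattacharya, Pati and Dunson, 2014; Rousseau and Szab\'o, 2017). We know of none that covers every hyperprior on all separable, or on all stationary, covariances.

We answer the question for \emph{waves} $f_0(t)=\phi(u(t))$ with a rough profile $\phi$ and a smooth phase $u$. A pattern carried by an accelerating wind, $\phi(s-\tau-\tau^2)$, is an example. Let $\phi$ be a Mat\'ern path of smoothness $\beta$, let $u$ satisfy the nondegeneracy conditions C1 and C2 of Section 3.2, and let the data lie on a regular grid of $n$ sites with Gaussian noise of known variance. We obtain rates $n^{-\beta/(2\beta+d)+o(1)}$, with the following values of $d$.
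\begin{center}
\begin{tabular}{lc}
\toprule
Covariance structure & $d$\\
\midrule
Separable, globally or on nearly cubical blocks & $Q$\\
Stationary & $Q$\\
Stationary on nearly cubical blocks, if $\beta>(Q-1)/4$ & $(Q+1)/2$\\
NSGP with the hyperprior of Section 2.3 & $1$\\
\bottomrule
\end{tabular}
\end{center}
The first three exponents cannot be improved even by a hyperprior chosen with knowledge of $f_0$. The last is attained without such knowledge. On curved waves, therefore, dropping only one of the two assumptions leaves the exponent unchanged, while NSGP removes its dependence on $Q$.

One-dimensional rates for composite functions are known for priors built by composing Gaussian processes (Finocchio and Schmidt-Hieber, 2023; Castillo and Randrianarisoa, 2024). NSGP contains no composition. Hierarchies that act through the covariance parameters were studied by Dunlop et al.\ (2018) and Osborne and Teckentrup (2023), and the rates in the latter paper depend on the full input dimension. Our upper bound comes from an exact identity, by which the determinant factor of NSGP becomes a stationary kernel in $u(t)$ whose bandwidth is set by the degree of nonseparability.

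Section 2 defines the models and derives this identity. Section 3 states the results on prediction and the asymptotic theory, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows.

\section{Function-valued Processes and Their Covariance Structures}

\subsection{Bayesian Process Models}

Let $Q\ge2$ and $n=p^Q$. We observe
\begin{equation}\label{model}
x(t)=f_0(t)+\varepsilon(t),\qquad t\in\{1/p,2/p,\dots,1\}^Q,
\end{equation}
with independent normal errors whose variance is known and normalized to one. Functions are identified with their vectors of values on the grid. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_n=n^{-1/2}\|\cdot\|$.

Under the prior $f\sim N(0,K)$, the posterior is $N(W_Kx,W_K)$, where $W_K=K(I+K)^{-1}$. The kriging predictor $W_Kx$ has risk
\[
\cR(K,f_0)=E\|W_Kx-f_0\|^2=\|(I+K)^{-1}f_0\|^2+\tr W_K^2 .
\]
For a family $\cK$ of positive semidefinite matrices, put $\cR(\cK,f_0)=\inf_{K\in\cK}\cR(K,f_0)$. A hyperprior $\pi$ on $\cK$ defines the prior $\Pi=\int N(0,K)\,\pi(dK)$, with posterior $\Pi(\cdot\mid x)$. The families below are closed under scaling, so Student-$t$ process priors for $f$ are included.

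\subsection{Separable and Stationary Covariance Functions}

A covariance function is \emph{separable} if $k(t,t')=\prod_qk_q(t_q,t_q')$ for covariance functions $k_q$. It is \emph{stationary} if $k(t,t')=k_0(t-t')$ for a positive semidefinite function $k_0$ on $\R^Q$. We impose nothing else on $k_0,\dots,k_Q$.

A \emph{block} is a product of $Q$ intervals of grid points whose longest side is at most twice its shortest. A \emph{piecewise} model partitions the grid into blocks, of any and possibly unequal sizes, and makes different blocks independent. This is in the spirit of Kim, Mallick and Holmes (2005) and Gramacy and Lee (2008). The whole grid is itself a block. Fix an integer $R\ge1$ and define three families:
\begin{itemize}
\item $\cK_{\rm sep}$: piecewise models whose covariance on each block is a sum of at most $R$ separable covariances;
\item $\cK_{\rm st}$: stationary covariances;
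\item $\cK_{\rm loc}$: piecewise models with an arbitrary stationary covariance on each block.
\end{itemize}

\subsection{The Varying Anisotropy Matrix}

Let $g$ be an isotropic correlation function that is valid in every dimension and H\"older continuous on $[0,\infty)$. The Mat\'ern and squared exponential functions qualify. With $\Sigma=\{A(t)^{-1}+A(t')^{-1}\}/2$, the NSGP covariance is
\begin{equation}\label{ps}
k(t,t')=\sigma(t)\sigma(t')\,|A(t)|^{-1/4}|A(t')|^{-1/4}|\Sigma|^{-1/2}\,
g\bigl(\{(t-t')^\top\Sigma^{-1}(t-t')\}^{1/2}\bigr).
\end{equation}
It is positive semidefinite for any field of positive definite matrices $A(t)$ (Paciorek and Schervish, 2006).

In the spherical parametrization, $A=B^\top B$ with $B$ upper triangular, and the $q$th column of $B$ is described by its length and by $q-1$ angles in $(0,\pi)$. The unconstrained parameters are the logarithms of the lengths, the transforms $\log\{z/(\pi-z)\}$ of the angles $z$, and $\log\sigma$. The cosine $\rho$ of the angle of the second column is the \emph{degree of nonseparability} of Konzen et al.

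We expand each unconstrained parameter in tensor-product B-splines of order $L_0$, with equally spaced knots and $L$ basis functions per coordinate, where $2\le L_0\le L$. All coefficients lie in $[-a_n,a_n]$, where $a_n=(\log n)^2$. Let $\vartheta$ collect $L_0$, $L$ and the coefficients, and let $K_\vartheta$ be the matrix given by \eqref{ps}. Let $d\vartheta$ denote counting measure on $(L_0,L)$ combined with the uniform probability distribution on the coefficients. For a fixed $\lambda\ge0$, we use the hyperprior
\begin{equation}\label{prior}
\pi(d\vartheta)\propto e^{-\pen(\vartheta)}d\vartheta,\qquad
\pen(\vartheta)=L^Q(\log n)^3+\lambda\tr W_{K_\vartheta}.
\end{equation}
The second term penalizes the effective degrees of freedom. The \emph{penalized empirical Bayes} estimate $\hat\vartheta$ maximizes the marginal log-likelihood minus $\pen(\vartheta)$.

The following member of the model drives our upper bound. For a bounded function $w$ and constants $a>0$ and $0<\rho<1$, take $\sigma=1$ and
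\begin{equation}\label{special}
A(t)=a\begin{pmatrix}e^{2w(t)}&\rho e^{w(t)}\\ \rho e^{w(t)}&1\end{pmatrix}\oplus aI_{Q-2}.
\end{equation}
Only one unconstrained parameter varies, namely the first log-length $w+\frac12\log a$. Write $A'=A(t')$. The determinant factor in \eqref{ps} equals $|A|^{1/4}|A'|^{1/4}|(A+A')/2|^{-1/2}$. With $v=w(t)-w(t')$,
\[
\frac{|(A+A')/2|}{|A|^{1/2}|A'|^{1/2}}
=\frac{\cosh v-\rho^2(1+\cosh v)/2}{1-\rho^2}
=\frac{\cosh v-\cos\theta}{1-\cos\theta},
\]
where $\theta\in(0,\pi/2)$ is defined by $\tan(\theta/2)=(1-\rho^2)^{1/2}$. The argument of $g$ is $O(a^{1/2})$, with a constant that depends only on $Q$ and $\sup|w|$. Hence
\begin{equation}\label{identity}
k(t,t')=\kappa_\theta\{w(t)-w(t')\}\;g\{O(a^{1/2})\},\qquad
\kappa_\theta(v)=\Bigl(\frac{1-\cos\theta}{\cosh v-\cos\theta}\Bigr)^{1/2}.
\end{equation}
For small $a$, NSGP is thus close to a deformation model (Sampson and Guttorp, 1992) with the one-dimensional deformation $w$. Its bandwidth $\theta$ tends to zero as $\rho\to1$. That the determinant factor lowers correlations where the kernel matrices change was noted by Paciorek (2003). Here this effect is put to use.

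\section{Prediction of Function-valued Processes}

\subsection{Bayesian Prediction with a Learned Covariance}

The first result reduces learned covariances to fixed ones. It holds for any design.

\begin{theorem}\label{t1}
Let $\cK$ be any family of covariance matrices, let $f_0\in\R^n$, and write $\cR=\cR(\cK,f_0)$.

\noindent{\rm(a)} For every hyperprior on $\cK$,
\[
E\,\Pi\bigl(\|f-f_0\|^2\le \cR/32\mid x\bigr)\le3e^{-\cR/32}.
\]
{\rm(b)} If $\hat K$ is selected by any data-driven rule from a fixed list of $M$ members of $\cK$, then
\[
\Pr\bigl(\|W_{\hat K}x-f_0\|^2\le\cR/32\bigr)\le Me^{-\cR/5}.
\]
\end{theorem}

Part (a) needs no entropy or prior mass condition. For surfaces, the quantity $\cR$ of the separable model can be found for every regression function.

\begin{theorem}\label{t2}
Let $Q=2$, and let $s_1\ge s_2\ge\cdots$ be the singular values of $f_0$, viewed as a $p\times p$ matrix. Put $\cR_*=\min_{J\ge0}\{J^2+\sum_{j>J}s_j^2\}$, the minimum being over integers. Then
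\[
\cR_*/16\le\inf_{K_1,K_2}\cR(K_1\otimes K_2,f_0)\le\cR_* .
\]
\end{theorem}

A separable prior pays for $J^2$ coefficients to represent $J$ modes of variation, even when it is told what the modes are.

\subsection{Asymptotic Theory}

Let $\phi$ be a zero-mean stationary Gaussian process on $\R$ with Mat\'ern spectral density proportional to $(1+\omega^2)^{-\beta-1/2}$, where $\beta>0$. Let $u$ be infinitely differentiable near $[0,1]^Q$. The truth is $f_0=\phi\circ u$ for one sample path $\phi$, which is independent of the noise and fixed as $n$ grows. We use two conditions at a single point $t_0\in(0,1)^Q$.
\begin{itemize}
\item[C1.] All $Q$ first partial derivatives of $u$ are nonzero at $t_0$.
\item[C2.] The level surface of $u$ through $t_0$ has nonzero Gaussian curvature at $t_0$.
\end{itemize}

\begin{theorem}\label{t3}
Consider any of the following cases:
\begin{itemize}
\item[{\rm(a)}] $\cK=\cK_{\rm sep}$ and $d=Q$, under {\rm C1};
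\item[{\rm(b)}] $\cK=\cK_{\rm st}$ and $d=Q$, under {\rm C1} and {\rm C2};
\item[{\rm(c)}] $\cK=\cK_{\rm loc}$ and $d=(Q+1)/2$, under {\rm C1}, {\rm C2} and $\beta>(Q-1)/4$.
\end{itemize}
For almost every $\phi$ there is $c>0$ such that, for all large $n$,
\[
c\,n^{-2\beta/(2\beta+d)}(\log n)^{-2Q}\le n^{-1}\cR(\cK,f_0)\le n^{-2\beta/(2\beta+d)+o(1)}.
\]
\end{theorem}

Case (a) needs no curvature and includes the plane wave $u=t_1+\dots+t_Q$. In case (c), the upper bound uses blocks whose side is about the square root of the finest wavelength resolved. This is the parabolic scaling familiar from curvelets (Cand\`es and Donoho, 2004).

The next result concerns NSGP. It needs neither C1 nor C2, and $\phi$ may be any H\"older function.

\begin{theorem}\label{t4}
Let $f_0=\phi\circ u$, where $u\in C^\gamma([0,1]^Q)$, $\phi$ is locally $C^\beta$ on $\R$, and $\beta,\gamma>0$. Put $\gamma_*=\gamma\min(\beta,1)$ and
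\[
\epsilon_n=(\log n)^{3/2}\bigl\{n^{-\beta/(2\beta+1)}+n^{-\gamma_*/(2\gamma_*+Q)}\bigr\}.
\]
Use the model and the hyperprior of Section 2.3. There is a constant $C$ such that the following hold with probability tending to one.

\noindent{\rm(a)} The posterior mean and the penalized empirical Bayes predictor $W_{K_{\hat\vartheta}}x$ are within $C\epsilon_n$ of $f_0$ in $\|\cdot\|_n$.

\noindent{\rm(b)} If $\lambda>0$, then also $\int\|f-f_0\|_n^2\,\Pi(df\mid x)\le C\epsilon_n^2$.
\end{theorem}

The first term of $\epsilon_n$ dominates when $\gamma\ge Q\max(\beta,1)$. A Mat\'ern path is almost surely locally $C^{\beta'}$ for every $\beta'<\beta$. Theorems \ref{t1}, \ref{t3} and \ref{t4} therefore give the comparison stated in the Introduction.

\begin{corollary}
In each case of Theorem \ref{t3}, the following holds for almost every $\phi$. For every sequence of hyperpriors on $\cK$,
\[
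E\,\Pi\bigl\{\|f-f_0\|_n\le n^{-\beta/(2\beta+d)}(\log n)^{-Q-1}\mid x\bigr\}\to0 .
\]
Under {\rm C1} and {\rm C2}, this also holds for $\cK=\cK_{\rm sep}\cup\cK_{\rm st}$ with $d=Q$. For NSGP with the hyperprior \eqref{prior} and $\lambda>0$, and for every $\epsilon>0$,
\[
E\,\Pi\bigl\{\|f-f_0\|_n\le n^{-\beta/(2\beta+1)+\epsilon}\mid x\bigr\}\to1 .
\]
\end{corollary}

By Theorem \ref{t1}(b), the same lower bound applies in probability to the kriging predictor after selection, by marginal likelihood or otherwise, from any list in $\cK$ with $\log M\le n^{d/(2\beta+d)}(\log n)^{-2Q-1}$.

\section{Discussion}

A wave resolved up to frequency $J$ has about $J$ unknown coefficients. Up to logarithms, a separable model spends $J^Q$ degrees of freedom on it. So does a stationary model when the wave is curved, and a piecewise stationary model spends $J^{(Q+1)/2}$. NSGP needs about $J$. This supports the case made by Konzen et al.\ for combining nonseparability with nonstationarity. It also shows that NSGP can do something that independent local stationary fits cannot.

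Identity \eqref{identity} calls for care in interpreting a fitted matrix. For $t=(s,\tau)$, the local interpretation reads $A_{12}/A_{22}$ as the optimal time lag per unit distance. For the matrix \eqref{special}, as $a\to0$, the correlation is instead largest between points at which this ratio takes the same value. We do not claim that the posterior selects this particular matrix, only that it predicts at the corresponding rate.

The results assume a known noise variance, and the loss is measured at the sites of a regular grid. Theorem \ref{t1} bounds the posterior distribution and the predictor after selection from a list. It does not bound the error of the posterior mean of an arbitrary mixture. Partitions into long thin or curved regions are not covered. Finally, Theorem \ref{t4} concerns the exact posterior and the global maximizer, and says nothing about the cost of computing them.

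\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix
\section{Proofs}

The positive constants $c$ and $C$ do not depend on $n$ or on the covariance, and may change from line to line. Where needed, $n$ is large. For a covariance matrix $K$ on a set of sites, restrict $f_0$ to those sites and write
\[
\mu=(I+K)^{-1}f_0,\qquad N=\#\{\text{eigenvalues of $K$ that exceed }1\}.
\]
Then
\begin{equation}\label{basic}
f_0=\mu+K\mu,\qquad \cR(K,f_0)\ge\|\mu\|^2+N/4\ge\tfrac14\min(1,\|f_0\|^2).
\end{equation}
The last inequality holds because $\|\mu\|\ge\|f_0\|/2$ when $N=0$.

\subsection{Proof of Theorem \ref{t1}}

If $y\sim N(m,s)$ with variance $s\le1$, then
\[
Ee^{-y^2/2}=(1+s)^{-1/2}e^{-m^2/(2+2s)}\le e^{-(s+m^2)/4}.
\]
By diagonalization and Markov's inequality, a Gaussian vector $y$ with covariance at most $vI$ therefore satisfies
\begin{equation}\label{small}
\Pr(\|y\|^2\le a)\le\exp\{(2a-E\|y\|^2)/(4v)\}.
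\end{equation}
Put $a=\cR/32$. Applying \eqref{small} to $W_Kx-f_0$ with $v=1$, and summing over the list, proves (b).

For (a), write $y=f-f_0$ and $\mathcal U=\{\|y\|^2\le a\}$. Define the nonrandom quantities
\[
Z=\int e^{-\|y\|^2}d\Pi,\qquad d\Pi^*=Z^{-1}e^{-\|y\|^2}d\Pi,\qquad \bar y=\int y\,d\Pi^* .
\]
Under $\Pi^*$, the law of $y$ is a mixture, over $K\in\cK$, of normal laws with mean $-(I+2K)^{-1}f_0$ and covariance $K(I+2K)^{-1}\preceq I/2$. Each of these has
\[
E\|y\|^2\ge\|(I+K)^{-1}f_0\|^2/4+\tr W_K/2\ge\cR/4=8a .
\]
By \eqref{small} with $v=1/2$, we get $\Pi^*(\mathcal U)\le e^{-3a}$. Hence $\Pi(\mathcal U)\le e^aZ\,\Pi^*(\mathcal U)\le Ze^{-2a}$.

The posterior probability of $\mathcal U$ is
\[
\int_{\mathcal U}e^{\langle\varepsilon,y\rangle-\|y\|^2/2}d\Pi\Big/\int e^{\langle\varepsilon,y\rangle-\|y\|^2/2}d\Pi .
\]
The numerator has expectation $\Pi(\mathcal U)$. By Jensen's inequality, the denominator is
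\[
Z\int e^{\langle\varepsilon,y\rangle+\|y\|^2/2}d\Pi^*\ge Ze^{\langle\varepsilon,\bar y\rangle+\|\bar y\|^2/2}\ge Ze^{-\zeta^2/2},
\]
where $\zeta=\langle\varepsilon,\bar y\rangle/\|\bar y\|$ is standard normal, or $\zeta=0$ if $\bar y=0$. Consequently
\[
E\,\Pi(\mathcal U\mid x)\le\Pr(\zeta^2>2a)+e^a\Pi(\mathcal U)/Z\le3e^{-a}.\tag*{$\square$}
\]

\subsection{Proof of Theorem \ref{t2}}

The following lemma holds for all $Q$. In the terminology of Tao (2016), it approximates $f_0$ by an array of small slice rank.

\begin{lemma}\label{lsep}
Let $K$ be a sum of at most $R$ separable covariance matrices on a block. There are subspaces $U_1,\dots,U_Q$ of dimension at most $RN^{1/Q}$ and an array $v=v_1+\dots+v_Q$ such that every line of $v_q$ in direction $q$ belongs to $U_q$, and $\|f_0-v\|\le(R+1)\|\mu\|$.

Moreover, let $h=Tf_0$ for a linear map $T=T_1\otimes\dots\otimes T_Q$. Let $H_q$ be $h$ arranged as a matrix whose rows are indexed by the $q$th coordinate. Then
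\begin{equation}\label{sepineq}
\|h\|^2\le(R+1)^2\|T\|_\op^2\|\mu\|^2+RN^{1/Q}\sum_q\|H_q\|_\op^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $K=\sum_lK^{(l)}$, and let $P_l$ project on the eigenvectors of $K^{(l)}$ with eigenvalue above $1$. Since $K^{(l)}\preceq K$, the rank of $P_l$ is at most $N$. Put $v=\sum_lP_lK^{(l)}\mu$. The bound on $\|f_0-v\|$ follows from \eqref{basic}.

Order the eigenvalues of each factor of $K^{(l)}$ decreasingly. If the product eigenvalue with index $(j_1,\dots,j_Q)$ exceeds $1$, so does every product with coordinatewise smaller index. Thus $\prod_qj_q\le N$, and some $j_q$ is at most $N^{1/Q}$. We may therefore let $U_q$ be spanned by the first $\lfloor N^{1/Q}\rfloor$ eigenvectors of the $q$th factors of all the $K^{(l)}$.

Let $\Gamma_q$ be the orthogonal projection on $T_qU_q$, acting on the $q$th index. These projections commute. Hence $\Gamma=\prod_q(I-\Gamma_q)$ is an orthogonal projection with $\Gamma Tv=0$ and $I-\Gamma\preceq\sum_q\Gamma_q$. It follows that
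\[
\|h\|^2\le\|T(f_0-v)\|^2+\sum_q\|\Gamma_qh\|^2 .
\]
Finally, $\|\Gamma_qh\|^2\le\dim(U_q)\|H_q\|_\op^2$.
\end{proof}

For $Q=2$ and $R=1$, the matrix $v$ has rank at most $2\sqrt N$. Therefore $\cR_*\le4N+4\|\mu\|^2\le16\,\cR(K,f_0)$.

Conversely, let $P$ and $P'$ project on the first $J\le p$ left and right singular vectors of $f_0$, and take $K=aP\otimes P'$. As $a\to\infty$, its risk tends to $J^2+\sum_{j>J}s_j^2$. \qed

\subsection{Proof of Theorem \ref{t3}}

Index the site $j/p$ by $j\in\Z^Q$. Write $\|y\|_B$ for the norm of an array $y$ restricted to a set $B$, and put $\hat y(\xi)=\sum_jy(j)e^{-\ii\xi\cdot j}$.

Choose an integer $b$ such that $J=p/b\asymp n^{1/(2\beta+d)}$. In all three cases $2\beta+d>Q$, so this is possible, and
\begin{equation}\label{J}
J\le p^{1-c},\qquad nJ^{-2\beta}\asymp J^d\asymp n^{d/(2\beta+d)} .
\end{equation}
Fix an integer $m\ge4\beta+2Q$. Let $\Delta$ be the $m$th forward difference in the first coordinate, with a step of $b$ sites. Its operator norm is at most $2^m$.

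Fix a small closed cube $D\subset(0,1)^Q$, centered at $t_0$, on which all first partial derivatives of $u$ are bounded away from zero. Near $D$, the level surfaces $\{u=v\}$ are graphs $t_1=G_v(t_2,\dots,t_Q)$. Under C2, we take $D$ so small that the Hessian determinants of the $G_v$ are bounded away from zero there.

A \emph{window} consists of a site $j_0$ and an integer $\ell\ge b(\log n)^2$ such that $B_5\subset pD$, where $B_i=j_0+\{-i\ell,\dots,i\ell\}^Q$. We put $\delta=\ell/p$, so that $J\delta=\ell/b\ge(\log n)^2$ and $mb\le\ell$.

\subsubsection*{Step 1: an inequality for stationary covariances}

The next lemma is a stable form of the classical fact that a sum of $N$ exponentials has a Hankel matrix of rank at most $N$. It places no bound on the prior variance.

\begin{lemma}\label{lst}
Fix $c_0>0$. Let $K$ be stationary on a block $\cB$ with longest side $S$, and take a window with $B_4\subset\cB$ and $\ell\ge c_0S$. For every finitely supported array $h$ on $\Z^Q$,
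\[
\|\Delta f_0\|_{B_1}^2\le C\Bigl\{\|\mu\|^2+n^{-2}\|f_0\|_\cB^2+\|h-\Delta f_0\|_{B_3}^2+N(\log n)^Q\ell^{-Q}\|\hat h\|_\infty^2\Bigr\},
\]
where $C$ depends only on $Q$, $m$ and $c_0$.
\end{lemma}

\begin{proof}
By Herglotz's theorem, $K_{jj'}=\int e^{\ii\xi\cdot(j-j')}dF(\xi)$ for a finite measure $F$ on the torus. Divide the torus into cubical cells of side $\pi/S$. On each cell $I$, the Sobolev inequality gives
\[
\sup_I|G|^2\le C\sum_{\alpha\in\{0,1\}^Q}S^{Q-2|\alpha|}\int_I|\partial^\alpha G|^2 .
\]
Translating $\cB$ to the origin and using Parseval's identity, we obtain, for $y$ supported on $\cB$,
\begin{equation}\label{sieve}
\sum_I\sup_I|\hat y|^2\le C_1S^Q\|y\|^2 .
\end{equation}

\emph{Few cells are heavy.} Call $I$ heavy if $F(I)>aS^{-Q}$, where the constant $a$ is chosen below. Let $M$ be the number of heavy cells. Rescale $F$ to have mass exactly $aS^{-Q}$ on each heavy cell, and delete it elsewhere. This gives a measure $F'\le F$ and a Hermitian matrix $0\preceq K'\preceq K$ on $\cB$. We have $\tr K'\le aM$, and $\|K'\|_\op\le C_1a$ by \eqref{sieve}.

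If $\xi$ and $\xi'$ lie in the same cell, then $|\sum_{j\in\cB}e^{\ii(\xi-\xi')\cdot j}|\ge(2/\pi)^Q|\cB|\ge(2c_0S/\pi)^Q$. Hence, with $c_1=(2c_0/\pi)^{2Q}$,
\[
c_1a^2M\le\iint\Bigl|\sum_{j\in\cB}e^{\ii(\xi-\xi')\cdot j}\Bigr|^2dF'dF'=\tr K'^2\le aM+NC_1^2a^2 .
\]
The last step uses that $K'$ has at most $N$ eigenvalues above $1$. Taking $a=2/c_1$ gives $M\le CN$.

\emph{A filter that suppresses the heavy cells.} Put $r=\lceil\log n\rceil$ and $s=\lfloor\ell/r\rfloor$, and consider
\[
\Bigl\{\frac{\sin(sz/2)}{s\sin(z/2)}\Bigr\}^{2r}.
\]
This is a nonnegative trigonometric polynomial of degree at most $\ell$. It equals $1$ at zero, so its mean is at least $1/(2\ell+1)$. It is at most $n^{-4}$ for $e^2\pi/s\le|z|\le\pi$. Let $\varpi$ be the product of $Q$ copies, normalized to a probability density on the torus. Its mass outside $\{|\xi|_\infty\le e^2\pi/s\}$ is at most $1/n$.

Let $\Omega$ be the set of points within sup-distance $e^2\pi/s$ of a heavy cell, and put $\psi=1-\varpi*1_\Omega$. Then $0\le\psi\le1$, $\psi\le1/n$ on heavy cells, and
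\[
\int(1-\psi)^2\le|\Omega|\le CN(\log n/\ell)^Q .
\]
Let $T$ be the convolution operator with Fourier multiplier $\psi$. It is a contraction, its kernel is supported in $\{-\ell,\dots,\ell\}^Q$, and
\begin{equation}\label{Th}
\|(I-T)h\|^2\le CN(\log n/\ell)^Q\|\hat h\|_\infty^2 .
\end{equation}

Extend $K\mu$ to $\Z^Q$ as $w(j)=\int e^{\ii\xi\cdot j}\hat\mu(\xi)\,dF(\xi)$, and put $v=T\Delta w$. Then $v(j)=\int e^{\ii\xi\cdot j}V(\xi)\,dF(\xi)$ with $|V|\le2^m\psi|\hat\mu|$. On the cells that are not heavy we use \eqref{sieve}. On the heavy cells we use $\int|\hat\mu|^2dF=\mu^\top K\mu\le\|f_0\|_\cB^2$. This gives
\begin{equation}\label{V}
\int|V|^2dF\le C(\|\mu\|^2+n^{-2}\|f_0\|_\cB^2).
\end{equation}
Since $f_0=\mu+w$ on $B_4$, we have $h-v=(I-T)h+T(h-\Delta f_0)+T\Delta\mu$ on $B_2$. Thus
\begin{equation}\label{hv}
\|h-v\|_{B_2}\le\|(I-T)h\|+\|h-\Delta f_0\|_{B_3}+2^m\|\mu\| .
\end{equation}

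\emph{Hankel matrices.} For an array $y$, let $\mathcal H_y$ have entries $y(j_0+j+j')$, where $j,j'\in\{-\ell,\dots,\ell\}^Q$. Counting entries shows that its Frobenius norm satisfies
\[
\ell^Q\|y\|_{B_1}^2\le\|\mathcal H_y\|_{\rm F}^2\le(2\ell+1)^Q\|y\|_{B_2}^2 .
\]
Also $\|\mathcal H_h\|_\op\le\|\hat h\|_\infty$, because after a reflection $\mathcal H_h$ is a submatrix of convolution by $h$.

Define $\mathcal E:L^2(F)\to\mathbb C^{B_1}$ by $(\mathcal EG)(j)=\int e^{\ii\xi\cdot j}G\,dF$. Then $\mathcal E\mathcal E^*$ is a principal submatrix of $K$. Let $P$ project on its eigenvectors with eigenvalue above $1$. The rank of $P$ is at most $N$, and $\|(I-P)\mathcal E\|_\op\le1$. Every column of $\mathcal H_v$ has the form $\mathcal EG$ with $|G|=|V|$. Therefore
\begin{align*}
\ell^Q\|h\|_{B_1}^2&\le\|P\mathcal H_h\|_{\rm F}^2+2\|\mathcal H_{h-v}\|_{\rm F}^2+2\|(I-P)\mathcal H_v\|_{\rm F}^2\\
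&\le N\|\hat h\|_\infty^2+2(2\ell+1)^Q\Bigl\{\|h-v\|_{B_2}^2+\int|V|^2dF\Bigr\}.
\end{align*}
Insert \eqref{Th}--\eqref{hv}, and use $\|\Delta f_0\|_{B_1}\le\|h\|_{B_1}+\|h-\Delta f_0\|_{B_3}$.
\end{proof}

\subsubsection*{Step 2: properties of the random wave}

\begin{lemma}\label{lwave}
Assume {\rm C1} and put $\mathcal V=\ell^QJ^{-2\beta}$. Almost surely, for all large $n$, the following hold uniformly over windows.
\begin{itemize}
\item[{\rm(i)}] $\|\Delta f_0\|_{B_1}^2\ge c\mathcal V$.
\item[{\rm(ii)}] The matrices $H_q$ formed from $\Delta f_0$ on $B_1$ satisfy $\|H_q\|_\op^2\le C\mathcal V\log n/(J\delta)$.
\item[{\rm(iii)}] If {\rm C2} holds and $\delta\ge J^{-3/4}$, there is a finitely supported array $h$ with
\[
\|h-\Delta f_0\|_{B_3}^2=o(\mathcal V),\qquad
\|\hat h\|_\infty^2\le\frac{C\ell^Q\mathcal V\log n}{J\delta\,(1+J\delta^2)^{Q-1}} .
\]
\end{itemize}
\end{lemma}

\begin{proof}
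There are at most $n^2$ windows. By the Borel--Cantelli lemma, it suffices to bound each failure probability by $n^{-4}$. Let $\mathsf s$ be the spectral density of $\phi$.

The variance of $\Delta f_0(t)$ is $\int|\Delta e^{\ii\omega u}(t)|^2\mathsf s(\omega)\,d\omega$, and
\[
|\Delta e^{\ii\omega u}|\le C\min\{1,(1+|\omega|)/J\}^m .
\]
For $\omega=Jz$ with $z$ bounded, $|\Delta e^{\ii\omega u}(t)|$ converges uniformly to $|1-e^{\ii z\partial_1u(t)}|^m$. This limit is bounded below on $D$ for $z\in[z_0,2z_0]$, where $z_0=1/\max_D|\partial_1u|$. The variance is therefore of exact order $J^{-2\beta}$.

The Mat\'ern covariance at lag $v$ is a smooth function plus $|v|^{2\beta}$ times a smooth function, with an extra factor $\log|v|$ if $\beta$ is an integer. On bounded sets, its derivatives of order at most $2m$ are thus $O(|v|^{2\beta-2m})$. When $|u(t)-u(t')|\ge C/J$, we bound the differences by these derivatives. Otherwise we use the Cauchy--Schwarz inequality. Since $m\ge\beta+1$, we obtain
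\[
|\operatorname{Cov}\{\Delta f_0(t),\Delta f_0(t')\}|\le CJ^{-2\beta}\{1+J|u(t)-u(t')|\}^{-2}.
\]
Along any coordinate line in $D$, the function $u$ is monotone, with increments of size at least $c/p$ between sites. The sum of the last bound over $t'$ on such a line is therefore at most $CbJ^{-2\beta}$.

Taking absolute row sums, we find that the covariance matrix of $\Delta f_0$ on $B_1$, and the matrices $EH_qH_q^\top$ and $EH_q^\top H_q$, all have operator norm at most
\[
v_0=Cb\,\ell^{Q-1}J^{-2\beta}=C\mathcal V/(J\delta).
\]
The bound for $EH_q^\top H_q$ uses $Q\ge2$. By \eqref{small}, (i) fails with probability at most $e^{-cJ\delta}\le n^{-4}$.

A centered Gaussian $d_1\times d_2$ matrix $H$ with $\|EHH^\top\|_\op\le v_0$ and $\|EH^\top H\|_\op\le v_0$ satisfies $\Pr(\|H\|_\op\ge z)\le(d_1+d_2)e^{-z^2/(2v_0)}$ (Tropp, 2012, Theorem 1.5). This proves (ii).

For (iii), fix a smooth function $\chi_0$ that equals $1$ on $[-4,4]^Q$ and is supported in $[-5,5]^Q$. Put $\chi(t)=\chi_0\{(t-j_0/p)/\delta\}$ and
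\[
\mathcal I(\omega,\eta)=\int\chi(t)e^{\ii\omega u(t)-\ii\eta\cdot t}dt .
\]
Let $c_2=1/(2\max_D|\nabla u|)$. Rescaling by $\delta$ and integrating by parts gives
\begin{equation}\label{nonstat}
|\mathcal I(\omega,\eta)|\le C\delta^Q(1+\delta|\eta|)^{-m}\qquad\text{for }|\omega|\le c_2|\eta| .
\end{equation}
Using $v=u(t)$ and $y=(t_2,\dots,t_Q)$ as variables, and writing $\eta=(\eta_1,\eta')$, we also have
\[
\mathcal I(\omega,\eta)=\int e^{\ii\omega v}\mathcal S(v,\eta)\,dv,\qquad
\mathcal S(v,\eta)=\int e^{-\ii\eta_1G_v(y)-\ii\eta'\cdot y}\,\frac{\chi}{|\partial_1u|}(G_v(y),y)\,dy .
\]
Here $\mathcal S$ vanishes for $v$ outside an interval of length $C\delta$.

We use the following standard estimate (Stein, 1993, Chapter VIII, \S3). If $G$ is smooth with nonsingular Hessian on the compact support of a smooth amplitude $\alpha$ in $\R^{Q-1}$, then
\[
\Bigl|\int e^{-\ii\zeta_1G(z)-\ii\zeta'\cdot z}\alpha(z)\,dz\Bigr|\le C(1+|\zeta|)^{-(Q-1)/2}.
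\]
The constant depends only on the size of the support, a lower bound for the absolute Hessian determinant, and finitely many derivatives of $G$ and $\alpha$. In $\mathcal S$, substitute $y=y_0+\delta z$, where $y_0$ consists of the last $Q-1$ coordinates of $j_0/p$. Take
\[
G(z)=\delta^{-2}\{G_v(y_0+\delta z)-G_v(y_0)-\delta\nabla G_v(y_0)\cdot z\}.
\]
The required bounds then hold uniformly in $v$ and in the window. The frequency is $\zeta=(\delta^2\eta_1,\ \delta\eta'+\delta\eta_1\nabla G_v(y_0))$, and $|\zeta|\ge c\delta^2|\eta|$. Hence
\[
|\mathcal S(v,\eta)|\le C\delta^{Q-1}(1+\delta^2|\eta|)^{-(Q-1)/2}.
\]
On $|\omega|>c_2|\eta|$ we have $\mathsf s(\omega)\le C|\eta|^{-2\beta-1}$. Plancherel's identity in $\omega$, together with \eqref{nonstat}, now gives, for $\eta\ne0$,
\begin{equation}\label{spec}
\int|\mathcal I(\omega,\eta)|^2\mathsf s(\omega)\,d\omega\le C\delta^{2Q}\Bigl\{\frac{|\eta|^{-2\beta}}{\delta|\eta|\,(1+\delta^2|\eta|)^{Q-1}}+(1+\delta|\eta|)^{-2m}\Bigr\}.
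\end{equation}

In the spectral representation of $\phi$, let $\phi_1$ be the part with $|\omega|\le c_2p$. Put $h=\Delta\{\chi\cdot(\phi_1\circ u)\}$ on the lattice. The variance of $\phi-\phi_1$ is $O(p^{-2\beta})$. With the required probability, therefore,
\[
\|h-\Delta f_0\|_{B_3}^2\le C\ell^Qp^{-2\beta}\log n,
\]
which is $o(\mathcal V)$ by \eqref{J}.

Let $\xi\in[-\pi,\pi]^Q$, $\eta=p\xi$ and $|\omega|\le c_2p$. Poisson summation and \eqref{nonstat} give
\[
\sum_j\chi(j/p)e^{\ii\omega u(j/p)-\ii\xi\cdot j}=n\sum_{z\in\Z^Q}\mathcal I(\omega,\eta+2\pi pz)=n\,\mathcal I(\omega,\eta)+O\{\ell^Q(J\delta)^{-m}\}.
\]
The Fourier multiplier of $\Delta$ has modulus at most $2^m\min(1,|\eta|/J)^m$. After multiplication by $\min(1,|\eta|/J)^{2m}$, the first term in braces in \eqref{spec} is largest at $|\eta|=J$. The second is then at most $(J\delta)^{-2m}\le J^{-m/2}\le J^{-2\beta-Q}$. Since $n\delta^Q=\ell^Q$, we conclude that
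\[
\sup_\xi E|\hat h(\xi)|^2\le\frac{C\ell^Q\mathcal V}{J\delta\,(1+J\delta^2)^{Q-1}} .
\]
Finally, $\hat h$ is a trigonometric polynomial of degree $O(p)$ in each variable. By Bernstein's inequality, $\|\hat h\|_\infty$ is at most twice the maximum of $|\hat h|$ over a fixed grid of $Cn$ points. The Gaussian tail bound completes the proof.
\end{proof}

\subsubsection*{Step 3: the lower bounds}

Let $\cB$ be a block that contains the set $B_4$ of a window, with $\ell$ at least a fixed fraction of the longest side of $\cB$. Write $\cR_\cB$ for the risk of a covariance on $\cB$.

Suppose first that this covariance is a sum of at most $R$ separable ones. Apply \eqref{sepineq}, taking for $T$ the map $\Delta$ followed by restriction to $B_1$. By Lemma \ref{lwave}(i) and (ii), either $\|\mu\|^2\ge c\mathcal V$ or $N^{1/Q}\ge cJ\delta/\log n$. Thus
\begin{equation}\label{bsep}
\cR_\cB\ge c\,\delta^Q\min\{nJ^{-2\beta},\ J^Q(\log n)^{-Q}\}.
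\end{equation}

Suppose next that the covariance is stationary, that C2 holds and that $\delta\ge J^{-3/4}$. We have $n^{-2}\|f_0\|^2=O(1/n)=o(\mathcal V)$. By Lemma \ref{lst} and Lemma \ref{lwave}(i) and (iii), either $\|\mu\|^2\ge c\mathcal V$ or $N\ge cJ\delta(1+J\delta^2)^{Q-1}(\log n)^{-Q-1}$. Thus
\begin{equation}\label{bst}
\cR_\cB\ge c\,\delta^Q\min\{nJ^{-2\beta},\ J(\delta^{-1}+J\delta)^{Q-1}(\log n)^{-Q-1}\}.
\end{equation}
Taking the whole grid and a window with $\delta\asymp1$ proves the lower bound in case (b).

Since $\delta^{-1}+J\delta\ge J^{1/2}$, in cases (a) and (c) the bounds \eqref{bsep} and \eqref{bst} give
\begin{equation}\label{block}
\cR_\cB\ge c\,(|\cB|/n)\,J^d(\log n)^{-2Q}.
\end{equation}
The risk of a piecewise model is the sum of the risks of its blocks. Almost surely $f_0(t_0)\ne0$. Choose a cube $D_0\subset D$, centered at $t_0$, on which $|f_0|\ge c$. Let $D_1$ be the concentric cube with one third of its side.

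If some block meets $D_1$ and is not contained in $D_0$, then all its sides are of order $p$. It contains a window with $\delta\ge c$, and \eqref{block} for this one block suffices.

Otherwise, the blocks that meet $D_1$ lie in $D_0$, and together they contain at least $cn$ sites. It suffices to prove \eqref{block} for each of them. In such a block, inscribe a set $B_5$ with $\ell$ as large as possible. The argument above applies unless $\delta<(\log n)^2/J$ in case (a), or $\delta<J^{-3/4}$ in case (c). For these small blocks, $(|\cB|/n)J^d(\log n)^{-2Q}\le C$, where in case (c) we use $(Q+1)/2\le3Q/4$. On the other hand, $\cR_\cB\ge c$ by \eqref{basic}. So \eqref{block} holds again. Summing over the blocks and using \eqref{J} proves the lower bounds.

\subsubsection*{Step 4: the upper bounds}

For a finite symmetric set $\Xi\subset\R^Q$, consider the stationary covariance $a\sum_{\eta\in\Xi}e^{\ii\eta\cdot(t-t')}$. As $a\to\infty$, $W_K$ tends to the projection on the real trigonometric polynomials with frequencies in $\Xi$. The limiting risk is at most $|\Xi|$ plus the squared distance of $f_0$ from this space. If $\Xi$ is a product of symmetric sets, the covariance is also separable.

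Fix $\beta'<\beta$, and extend $f_0$ to a periodic $C^{\beta'}$ function on a larger cube. Jackson's theorem gives a product set $\Xi$ with limiting risk at most $C(J^Q+nJ^{-2\beta'})$. Letting $\beta'\uparrow\beta$ settles (a) and (b).

For (c), fix $0<\epsilon<1/2$ and use blocks with sides of order $p\delta$, where now $\delta=J^{-1/2-\epsilon}$. Near the range of $u$, approximate $\phi$ within $CJ^{-\beta'}$ by a bounded function $\phi_J$ with spectrum in $[-J,J]$. By Bernstein's inequality, $|\phi_J^{(i)}|\le CJ^i$ for all $i$.

On a block with center $t_*$, replace $u$ by a Taylor polynomial $u(t_*)+y+w(t)$ of high fixed degree, where $y=\nabla u(t_*)\cdot(t-t_*)$ and $J|w|\le CJ^{-2\epsilon}$. Expand $\phi_J$ in $w$ to a high fixed order, and then in $y$ to order $CJ\delta$. The total error of these Taylor expansions is $O(1/n)$. In orthonormal coordinates whose first axis is parallel to $\nabla u(t_*)$, the resulting polynomial has degree $O(J\delta)$ in the first coordinate and $O(1)$ in the others.

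Replace each coordinate $z$ by $\sin(\tau z)/\tau$, with $\tau$ sufficiently small. This gives a trigonometric approximation with $|\Xi|\le CJ\delta$. Summing over the $O(\delta^{-Q})$ blocks, we get
\[
\cR(\cK_{\rm loc},f_0)\le C\{J^{(Q+1)/2+\epsilon(Q-1)}+nJ^{-2\beta'}\}.
\]
Let $\epsilon\downarrow0$ and $\beta'\uparrow\beta$. \qed

\subsection{Proof of Theorem \ref{t4}}

Put $r_n=n\epsilon_n^2$. Let $\Lambda(K)$ be the log-likelihood ratio of $N(0,I+K)$ to $N(f_0,I)$ at $x$. Explicitly,
\begin{equation}\label{LR}
\Lambda(K)=-\tfrac12\log|I+K|-\tfrac12f_0^\top(I+K)^{-1}f_0-\varepsilon^\top\mu+\tfrac12\varepsilon^\top W_K\varepsilon .
\end{equation}
Put $\Psi(\vartheta)=\Lambda(K_\vartheta)-\pen(\vartheta)$. The posterior of $\vartheta$ is proportional to $e^{\Psi(\vartheta)}d\vartheta$, and $\hat\vartheta$ maximizes $\Psi$. A maximizer exists because $\Lambda\le\|\varepsilon\|^2/2$, the penalty diverges with $L$, and $\Psi$ is continuous on each compact set of coefficients. We work on the event $\|x\|^2\le Cn$, whose probability tends to one.

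\subsubsection*{Step 1: continuity}

B-splines are nonnegative and sum to one, so all unconstrained parameters take values in $[-a_n,a_n]$. On this range, $\sigma$, $A$, $A^{-1}$ and their derivatives with respect to the unconstrained parameters are bounded by $e^{Ca_n}$. Since $g$ is H\"older continuous, there is a constant $C_2$ with the following property. If two coefficient vectors with the same $(L_0,L)$ differ by at most $\eta_n=e^{-C_2a_n}$ in every entry, their covariance matrices satisfy $\|K-K'\|_\op\le n^{-2}$.

Whenever $\|K-K'\|_\op\le n^{-2}$, we have $\|W_K-W_{K'}\|_\op\le n^{-2}$, and $\log|I+K|$ and $\log|I+K'|$ differ by at most $1/n$. Hence $\Lambda(K)$, $\tr W_K$ and $\|W_Kx-f_0\|^2$ each change by at most $C$.

\subsubsection*{Step 2: an upper bound for $\Psi$}

We use Hellinger affinities, as in Barron and Cover (1991). Let $w_i$ be the eigenvalues of $W_K$, and let $f_{0i}$ be the coordinates of $f_0$ in its eigenbasis. The formula for the affinity of two normal laws gives
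\[
Ee^{\Lambda(K)/2}=\prod_i\Bigl\{1-\frac{w_i^2}{(2-w_i)^2}\Bigr\}^{1/4}\exp\Bigl\{-\frac{(1-w_i)f_{0i}^2}{4(2-w_i)}\Bigr\}\le e^{-\cR(K,f_0)/16}.
\]
Similarly,
\[
Ee^{\|W_Kx-f_0\|^2/32}=\prod_i(1-w_i^2/16)^{-1/2}\exp\Bigl\{\frac{(1-w_i)^2f_{0i}^2}{32-2w_i^2}\Bigr\}\le e^{\cR(K,f_0)/16}.
\]
By the Cauchy--Schwarz inequality,
\[
E\exp\{\Lambda(K)/4+\|W_Kx-f_0\|^2/64\}\le1 .
\]
For each $(L_0,L)$, the coefficients have an $\eta_n$-net of size at most $\exp(C_3a_nL^Q)$. At every point of every net, apply Markov's inequality with threshold $(C_3a_n+1)L^Q+r_n$ for the exponent. The total failure probability is at most $Ce^{-r_n}$. Now use Step 1 and $a_n=o\{(\log n)^3\}$. With probability tending to one, simultaneously for all $\vartheta$,
\begin{equation}\label{up}
\Psi(\vartheta)+\mathcal D(\vartheta)\le Cr_n-L^Q,\qquad
\mathcal D(\vartheta)=\|W_{K_\vartheta}x-f_0\|^2/16+\lambda\tr W_{K_\vartheta}.
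\end{equation}

\subsubsection*{Step 3: a good parameter}

Take $L_0=\lfloor\gamma\rfloor+2$, $L=\lceil n^{1/(2\gamma_*+Q)}\rceil$ and $\theta=n^{-1/(2\beta+1)}$. There is a tensor-product spline $w$ with bounded coefficients and $\|u-w\|_\infty\le CL^{-\gamma}$ (Schumaker, 2007, Chapter 12). Use \eqref{special} with this $w$, with $a=e^{-a_n}$, and with the value of $\rho$ that corresponds to $\theta$.

The spline coefficients of the log-lengths are $-a_n/2+O(1)$. One transformed angle is a constant of order $\log n$, and the remaining unconstrained parameters are zero. This defines a parameter $\vartheta^*$ whose $\eta_n$-neighborhood lies in the model. By \eqref{identity} and the H\"older continuity of $g$,
\[
\|K_{\vartheta^*}-K^*\|_\op\le n^{-2},\qquad K^*(t,t')=\kappa_\theta\{w(t)-w(t')\}.
\]

The function $\cosh v-\cos\theta$ is even and entire of order one, with zeros $\pm\ii(\theta+2\pi j)$, $j\in\Z$. Its Hadamard factorization gives
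\[
\kappa_\theta(v)=\prod_{j\in\Z}\Bigl\{1+\frac{v^2}{(\theta+2\pi j)^2}\Bigr\}^{-1/2}=Ee^{-v^2Y/2},\qquad Y=\sum_{j\in\Z}\frac{\zeta_j^2}{(\theta+2\pi j)^2},
\]
where the $\zeta_j$ are independent standard normal variables. So $\kappa_\theta$ is the characteristic function of a variable $\omega$ that is $N(0,Y)$ given $Y$. The terms of $Y$ with $j\ne0$ have bounded total expectation, and thus $\Pr(1\le\theta^2Y\le3)\ge c$ for small $\theta$. The density $\mathsf s_\theta$ of $\omega$ therefore satisfies
\begin{equation}\label{stheta}
\mathsf s_\theta\ge c\,\theta\quad\text{on }[-1/\theta,1/\theta].
\end{equation}
Moreover, $E\cosh(\theta\omega/2)=Ee^{\theta^2Y/8}\le C$. It follows that $E\omega^{2i}\le C(2i)!\,(2/\theta)^{2i}$ for every integer $i\ge0$.

The next two estimates follow the pattern used for rescaled analytic kernels by van der Vaart and van Zanten (2009).

First, cover the range of $w$ by $O(1/\theta)$ intervals of half-length $\theta/8$. On each interval, approximate a process with covariance $\kappa_\theta$ by its Taylor polynomial of degree $i-1$. The mean squared error at any point is at most
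\[
E\omega^{2i}(\theta/8)^{2i}/(i!)^2\le C4^{-i}.
\]
With $i=\lceil\log n\rceil$, this is at most $1/n$. Hence the eigenvalues of $K^*$ after the first $C\theta^{-1}\log n$ sum to at most $1$. All eigenvalues are at most $n$, so
\begin{equation}\label{det}
\tr W_{K^*}\le\log|I+K^*|\le C\theta^{-1}(\log n)^2\le Cr_n .
\end{equation}

Second, multiply $\phi$ by a smooth cutoff that equals $1$ near the range of $u$. Convolve the result with $\theta^{-1}\varphi(\cdot/\theta)$, where the Fourier transform of $\varphi$ is smooth, even, supported in $[-1,1]$ and equal to $1$ near zero. The resulting function $\phi_\theta$ is within $C\theta^\beta$ of $\phi$ near the range of $u$. By \eqref{stheta} and Plancherel's identity, its squared norm in the reproducing kernel Hilbert space of $\kappa_\theta$ is $(2\pi)^{-2}\int|\hat\phi_\theta|^2/\mathsf s_\theta\le C/\theta$.

Now $f_0^\top(I+K^*)^{-1}f_0$ is the minimum, over $h$ in that space, of $\|f_0-h\circ w\|^2$ plus the squared norm of $h$. Since $|\phi(u)-\phi(w)|\le CL^{-\gamma_*}$, taking $h=\phi_\theta$ gives
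\begin{equation}\label{fit}
f_0^\top(I+K^*)^{-1}f_0\le C(n\theta^{2\beta}+nL^{-2\gamma_*}+\theta^{-1})\le Cr_n .
\end{equation}

For $K=K^*$, the variance $\|\mu\|^2$ of $\varepsilon^\top\mu$ is at most the left side of \eqref{fit}. By \eqref{LR}, \eqref{det} and \eqref{fit}, $\Lambda(K^*)\ge-Cr_n$ with probability tending to one. Step 1 and $L^Q(\log n)^3\le Cr_n$ then show that $\Psi\ge-Cr_n$ on the $\eta_n$-neighborhood of $\vartheta^*$. This neighborhood has measure at least $e^{-Ca_nL^Q}\ge e^{-Cr_n}$. Consequently
\begin{equation}\label{low}
\Psi(\hat\vartheta)\ge-Cr_n,\qquad\int e^{\Psi(\vartheta)}d\vartheta\ge e^{-Cr_n}.
\end{equation}

\subsubsection*{Step 4: conclusion}

From \eqref{up} and \eqref{low} we get $\mathcal D(\hat\vartheta)\le Cr_n$, which is the claim for empirical Bayes. Since $\sum_LLe^{-L^Q}<\infty$, the same two bounds give $E(e^{\mathcal D(\vartheta)}\mid x)\le e^{Cr_n}$. By Jensen's inequality, $E\{\mathcal D(\vartheta)\mid x\}\le Cr_n$.

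The posterior mean of $f$ is $E(W_{K_\vartheta}x\mid x)$, so convexity of the squared norm completes (a). Finally,
\[
\int\|f-f_0\|^2\,\Pi(df\mid x)=E\bigl(\|W_{K_\vartheta}x-f_0\|^2+\tr W_{K_\vartheta}\mid x\bigr),
\]
which is at most $Cr_n$ when $\lambda>0$. This proves (b). \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Agapiou, S. and Wang, S. (2024). Laplace priors and spatial inhomogeneity in Bayesian inverse problems. \emph{Bernoulli} 30.
\item Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. \emph{IEEE Transactions on Information Theory} 37.
\item Bhattacharya, A., Pati, D. and Dunson, D. (2014). Anisotropic function estimation using multi-bandwidth Gaussian processes. \emph{Annals of Statistics} 42.
\item Cand\`es, E. J. and Donoho, D. L. (2004). New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities. \emph{Communications on Pure and Applied Mathematics} 57.
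\item Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. \emph{Electronic Journal of Statistics} 2.
\item Castillo, I. and Randrianarisoa, T. (2024). Deep horseshoe Gaussian processes. arXiv:2403.01737.
\item Dunlop, M. M., Girolami, M. A., Stuart, A. M. and Teckentrup, A. L. (2018). How deep are deep Gaussian processes? \emph{Journal of Machine Learning Research} 19.
\item Finocchio, G. and Schmidt-Hieber, J. (2023). Posterior contraction for deep Gaussian process priors. \emph{Journal of Machine Learning Research} 24.
\item Giordano, M., Ray, K. and Schmidt-Hieber, J. (2022). On the inability of Gaussian process regression to optimally learn compositional functions. arXiv:2205.07764.
\item Gramacy, R. B. and Lee, H. K. H. (2008). Bayesian treed Gaussian process models with an application to computer modeling. \emph{Journal of the American Statistical Association} 103.
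\item Higdon, D., Swall, J. and Kern, J. (1999). Non-stationary spatial modeling. \emph{Bayesian Statistics} 6.
\item Kim, H.-M., Mallick, B. K. and Holmes, C. C. (2005). Analyzing nonstationary spatial data using piecewise Gaussian processes. \emph{Journal of the American Statistical Association} 100.
\item Konzen, E., Shi, J. Q. and Wang, Z. (2019). Modeling function-valued processes with nonseparable and/or nonstationary covariance structure. arXiv:1903.09981.
\item Osborne, C. and Teckentrup, A. L. (2023). Convergence rates of non-stationary and deep Gaussian process regression. arXiv:2312.07320.
\item Paciorek, C. J. (2003). \emph{Nonstationary Gaussian Processes for Regression and Spatial Modelling}. PhD thesis, Carnegie Mellon University.
\item Paciorek, C. J. and Schervish, M. J. (2006). Spatial modelling using a new class of nonstationary covariance functions. \emph{Environmetrics} 17.
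\item Pinheiro, J. C. and Bates, D. M. (1996). Unconstrained parametrizations for variance-covariance matrices. \emph{Statistics and Computing} 6.
\item Rougier, J. (2017). A representation theorem for stochastic processes with separable covariance functions, and its implications for emulation. arXiv:1702.05599.
\item Rousseau, J. and Szab\'o, B. (2017). Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. \emph{Annals of Statistics} 45.
\item Sampson, P. D. and Guttorp, P. (1992). Nonparametric estimation of nonstationary spatial covariance structure. \emph{Journal of the American Statistical Association} 87.
\item Schumaker, L. L. (2007). \emph{Spline Functions: Basic Theory}, 3rd edn. Cambridge University Press.
\item Stein, E. M. (1993). \emph{Harmonic Analysis}. Princeton University Press.
\item Stein, M. L. (2005). Space--time covariance functions. \emph{Journal of the American Statistical Association} 100.
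\item Suzuki, T. and Nitanda, A. (2021). Deep learning is adaptive to intrinsic dimensionality of model smoothness in anisotropic Besov space. \emph{Advances in Neural Information Processing Systems} 34.
\item Tao, T. (2016). A symmetric formulation of the Croot--Lev--Pach--Ellenberg--Gijswijt capset bound. Blog post, \emph{What's New}.
\item Tokdar, S. T. (2011). Dimension adaptability of Gaussian process models with variable selection and projection. arXiv:1112.0716.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12.
\item van der Vaart, A. W. and van Zanten, J. H. (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. \emph{Annals of Statistics} 37.
\end{list}

\end{document}
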